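# The approximation threshold of the permuted Northwest corner rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

How close can an efficient algorithm come to the best ordering of rows and columns for the Northwest corner rule? And how many sources does it take to make this task difficult?

Klinz and Woeginger proved that it is NP-complete to decide whether some ordering yields an optimal transportation plan. We strengthen this to an approximation threshold that is tight up to an additive constant. The *gain* of a plan is the amount that it saves over the most expensive feasible plan. For every fixed number $m\ge5$ of sources and binary input, approximating the best gain of an ordering within any factor below $\frac12\lfloor 2m/3\rfloor$ is NP-hard. For every fixed $\varepsilon>0$, the factor $(1+\varepsilon)(\lceil m/3\rceil+4)$ is attainable in polynomial time. We also show that the exact problem is polynomially solvable for three sources and NP-hard for four, and we give a quantitative form of the characterization of instances for which every ordering is optimal.

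*Keywords:* Transportation problem; Northwest corner rule; computational complexity; approximation algorithm; sum matrix.

## 1 Introduction

An instance $(C,a,b)$ of the transportation problem has $m\ge2$ sources with supplies $a_i$, and $n\ge2$ sinks with demands $b_j$, where $\sum_i a_i=\sum_j b_j=T$. A *plan* is a non-negative matrix $x=(x_{i,j})$ with row sums $a_i$ and column sums $b_j$. Its cost is $c(x)=\sum_{i,j}c_{i,j}x_{i,j}$, and one looks for a cheapest plan. Throughout, supplies and demands are positive integers, costs are rational, and all numbers are encoded in binary.

The Northwest corner rule has a convenient geometric description. List the sources in some order, and lay them out as consecutive intervals of lengths $a_i$ that fill $[0,T]$. Do the same with the sinks. The rule sets $x_{i,j}$ to the length of the overlap of the intervals of source $i$ and sink $j$. A plan that arises in this way from some pair of orderings will be called a *corner plan*. We denote the smallest and largest cost of a plan by $z_{\min}$ and $z_{\max}$, and those of a corner plan by $w_{\min}$ and $w_{\max}$.

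Corner plans are basic feasible solutions. For Monge matrices the given ordering already yields an optimal plan; see Hoffman [6] and Burkard, Klinz & Rudolf [1]. Cuturi [4] uses the set of all corner plans to define kernels on histograms. For general costs, however, every corner plan may be poor, as the following variation on Example 1.2 in [8] shows.

**Example 1.1** *Take $m$ sources of supply $m$, a private sink of demand 1 for each source, and one large sink of demand $m^2-m$. Shipping from a source to its private sink costs 0, and all other costs are 1. Then $z_{\max}=T$ and $z_{\min}=T-m$. In a corner plan, every private sink lies before or after the large sink, and hence inside the first or the last source. Therefore $w_{\min}\ge T-2$.*

The closest earlier work is that of Klinz & Woeginger [8], who introduced the following problem.

> Problem: GOOD PERMUTATION
>
> Instance: A transportation instance $(C,a,b)$.
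>
> Question: Is $w_{\min}=z_{\min}$?

They proved it NP-complete, by a reduction from Hamiltonian path that uses an unbounded number of sources. Their reduction also shows that deciding $w_{\min}=0$ is NP-hard, so that the ratio of costs is of no use for measuring approximate solutions. In the spirit of Zemel [10], we measure a plan by its *gain* $g(x)=z_{\max}-c(x)$. The gain is non-negative, and it does not change if a *sum matrix* $(u_i+v_j)$ is added to $C$.

> Problem: BEST PERMUTATION
>
> Instance: A transportation instance $(C,a,b)$.
>
> Goal: Find a corner plan of maximum gain.

An *$\alpha$-approximation algorithm* returns a corner plan of gain at least $(z_{\max}-w_{\min})/\alpha$. Our main result is that, unless P=NP, the best factor attainable in polynomial time for a fixed number $m\ge5$ of sources lies between
$$\frac{m-1}{3}\qquad\text{and}\qquad \frac m3+5 .$$

Section 2 proves the lower bound. It is NP-hard to distinguish instances with an optimal corner plan from instances in which every corner plan has at most a fraction $2/\lfloor 2m/3\rfloor$ of the gain of an optimal plan. Section 3 proves the upper bound, by an algorithm that remains polynomial when $m$ is part of the input. Section 4 completes the classification of the exact problem: GOOD PERMUTATION is polynomially solvable for $m\le3$ and NP-complete for every fixed $m\ge4$. We are not aware of earlier results on the approximability of BEST PERMUTATION, or on the complexity of these problems for fixed $m\geq 3$.

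The second result of [8] says that all corner plans are optimal exactly if $C$ is a sum matrix. Ćustić & Klinz [3] study the related question of when all feasible solutions of a multi-dimensional problem have the same cost. In Section 5 we show that $w_{\max}-w_{\min}$ is always at least $(z_{\max}-z_{\min})/(2m-2)$. This contains the result of [8], and it is best possible up to a constant factor.

## 2 The intractability result

We reduce from the following NP-complete problem; see Garey & Johnson [5].

> Problem: PARTITION
>
> Instance: Positive integers $q_1,\dots,q_r$ with even sum $2Q$.
>
> Question: Do some of these integers add up to $Q$?

The construction extends Example 1.1. It will be hard to find any proper group of sources and sinks in which supply and demand nearly balance. Balanced groups, encoded in the digits of large numbers or by similar means, are a standard source of hardness; see [5], and see Chen, Li & Liang [2] for their role in fixed charge transportation.

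Fix $m\ge5$, and put $s=\lceil m/3\rceil$ and $h=m-s=\lfloor 2m/3\rfloor$. Then $s\ge2$ and $3\le h\le 2s$. Choose $h_1,\dots,h_s\in\{0,1,2\}$ with sum $h$. Let $W=2Q+h^2$, and define
$$B_1=QW,\qquad B_k=Q(W^{k-1}+W^k)\quad(1<k<s),\qquad B_s=QW^{s-1}.$$
The transportation instance is as follows.

- For $\ell=1,\dots,s-1$ there are $r$ *item sinks of level $\ell$*, with demands $q_1W^\ell,\dots,q_rW^\ell$.
- For $k=1,\dots,s$ there is a *large source* $k$ with supply $B_k-(h-1)h_k$.
- There are $h$ *small sources* with supply $h$. Each has a *private sink* with demand 1.
- The cost from a small source to its own private sink is 0. All other costs are 1.

Total supply and total demand both equal $\sum_kB_k+h$. Every large source has supply at least $W-2(h-1)\ge h$, and so it can serve all private sinks. Hence $z_{\max}=T$, and the gain of a plan is the amount shipped at cost 0. Clearly $z_{\min}=T-h$.

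**Lemma 2.1** *If the PARTITION instance has answer YES, then some corner plan has gain $h$.*

*Proof.* Split the item sinks of level $\ell$ into two sets of total demand $QW^\ell$, and assign one set to large source $\ell$ and the other to large source $\ell+1$. Large source $k$ is thereby assigned a total demand of $B_k$. Form a group from this source, its item sinks, and $h_k$ small sources with their private sinks, so that every small source is in one group. Supply and demand in this group both equal $B_k+h_k$.

As $h_k\le2$, we may put the small sources at the ends of the source list of the group, and each private sink at the same end of the sink list as its source. Concatenating the groups gives a corner plan in which every private sink lies inside its own source. □

**Lemma 2.2** *If the PARTITION instance has answer NO, then every corner plan has gain at most 2.*

*Proof.* Consider a small source with interval $[y,y+h]$ that overlaps its private sink $[y',y'+1]$. By integrality, $0\le y'-y\le h-1$. We show that this source is the first or the last one.

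Let $\Lambda$ be the set of large sources and $\mu$ the number of small sources that precede it. Let $I$ be the total demand of the item sinks and $\nu$ the number of private sinks that precede its private sink. Then $0\le\mu,\nu\le h-1$, and
$$y=\sum_{k\in\Lambda}B_k+E\quad\text{with}\quad E=h\mu-(h-1)\sum_{k\in\Lambda}h_k,\qquad\qquad y'=I+\nu .$$
Since $|E|\le h(h-1)$, we get
$$\Big|I-\sum_{k\in\Lambda}B_k\Big|=|E+(y'-y)-\nu|\le h^2-1<W .$$
The left-hand side is a multiple of $W$, and therefore
$$I=\sum_{k\in\Lambda}B_k. \tag{1}$$

Suppose that $\Lambda$ contains some but not all large sources. Then for some $\ell$ it contains exactly one of $\ell$ and $\ell+1$. Write both sides of (1) in base $W$; there are no carries, as $2Q<W$. The coefficient of $W^\ell$ is $Q$ on the right, and it is the sum of a subset of $q_1,\dots,q_r$ on the left. This contradicts our assumption.

If $\Lambda$ is empty, then (1) gives $I=0$. Thus $h\mu=y\le y'=\nu<h$, so $\mu=0$ and our source is the first one. If $\Lambda$ contains all large sources, we reverse both lists. This leaves the plan unchanged, and the previous case shows that our source was the last one. □

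The two lemmas yield our first theorem.

**Theorem 2.3** *Fix $m\ge5$, and consider instances with $m$ sources, costs in $\{0,1\}$, and $z_{\max}-z_{\min}=\lfloor 2m/3\rfloor$. It is NP-hard to distinguish the case $w_{\min}=z_{\min}$ from the case $w_{\min}\ge z_{\max}-2$.*

*Consequently, unless P=NP, BEST PERMUTATION with $m$ sources has no polynomial time $\alpha$-approximation algorithm for any $\alpha<\frac12\lfloor 2m/3\rfloor$, even on YES-instances of GOOD PERMUTATION.* □

## 3 The matching approximation result

We will cut a best corner plan into roughly $2m/3$ pieces, each of which can be rebuilt at one end of the layout. Since a layout has two ends, this leads to the factor $m/3$. Some pieces depend on an exact subset sum and cannot be rebuilt directly. They will turn out to contain nearly balanced blocks, many of which fit into a single corner plan.

By linear programming duality, we can compute numbers $u_i,v_j$ with $u_i+v_j\ge c_{i,j}$ and $\sum_i a_iu_i+\sum_jb_jv_j=z_{\max}$. The *unit profits* $p_{i,j}=u_i+v_j-c_{i,j}$ are non-negative, and every plan satisfies $g(x)=\sum_{i,j}p_{i,j}x_{i,j}$. For a set $L$ of sinks we write
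$$b(L)=\sum_{j\in L}b_j,\qquad \pi_i(L)=\sum_{j\in L}p_{i,j}b_j .$$
The *profit* of an arrangement of source and sink intervals is the sum, over all $i$ and $j$, of $p_{i,j}$ times the length of their overlap.

A *fragment* consists of a list of distinct sources and a list of distinct sinks, each laid out consecutively from 0 to the right. It is *full* if its total demand is at least its total supply. Two fragments are *disjoint* if they share neither a source nor a sink. We may use the lists of one as prefixes and the reversed lists of the other as suffixes. As unit profits are non-negative, this gives the following.

**Observation 3.1** *One fragment, or two disjoint fragments, can be extended to a corner plan whose gain is at least their total profit.*

**Lemma 3.2** *Suppose that the consecutive intervals of some sources are covered by the consecutive intervals of some sinks. Then these sources can be distributed over at most two full fragments that use only these sinks, and whose total profit is at least the profit of the given arrangement. A single source yields a single fragment.*

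*Proof.* Translate all sinks simultaneously, as far in either direction as they keep covering the sources. Call a position *critical* if an endpoint of a source coincides with an endpoint of a sink. The two extreme positions are critical. The profit is continuous, and it is affine between consecutive critical positions. Hence it is maximized at a critical position.

Cut this arrangement at a common endpoint. The right part and the mirror image of the left part are full fragments. We discard a part that has no source. □

Fix an integer $K\ge4$, and let $\eta=1/K^2$. A fragment is *robust* if it has one of the following two forms.

- It has one source $i$. Its sink list consists of a set $L_i$ lying inside the interval of $i$, possibly followed by one more sink $j'$.
- It has two sources $i,k$, in this order. Its sink list consists of a set $L_i$ lying inside the interval of $i$; then a sink $j$ whose interval ends at $a_i+e$, where $e\ge\eta\, b(L_i)$; then a set $L_k$ lying inside the interval of $k$; and then possibly one more sink $j'$.

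The *inner sets* $L_i,L_k$ may be empty. We call $j$ and $j'$ the *border sinks*.

A *block* is a source $i$ together with a set $M$ of sinks such that $a_i\le b(M)\le(1+\eta)a_i$. Its profit is defined as $\pi_i(M)$. Finally, a *pattern* is one of the following:

1. a fragment with at most three sources and one sink;
2. a collection of at most two disjoint robust fragments;
3. a collection of at most $K$ blocks, no two of which share a source or a sink.

The profit of a pattern is the total profit of its members.

**Lemma 3.3** *For every corner plan $x$, some pattern has profit at least*
$$\frac{g(x)}{(1+1/K)(\lceil m/3\rceil+4)} .$$

*Proof.* Cut the source list of $x$ into $\omega=\lceil m/3\rceil$ *windows* of at most three consecutive sources. The sinks of a window are those that receive a positive amount from it. The profit of a window is the contribution of its sources to $g(x)$.

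A window is *flat* if it has only one sink. Every flat window gives a pattern of type 1 with the same profit. Let $R_1,\dots,R_t$ be the other windows, from left to right. If $R_k$ and $R_\ell$ with $\ell\ge k+2$ had a common sink, then this sink would cover $R_{k+1}$, which would be flat. Hence they have no common sink.

Our first step is to replace each non-flat window by at most two robust fragments and at most one block. These objects will use only sources and sinks of the window, and their total profit will be at least the profit of the window. They may share sinks with one another.

Apply Lemma 3.2 to the window. If this produces a fragment with three sources, delete its third source, and apply Lemma 3.2 once more to that source and the sinks of the fragment. In every case we now have at most two full fragments. Each has at most two sources, and at most one has two. From each fragment we delete the trailing sinks that overlap no source. The fragments with one source are then robust.

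Consider a fragment with two sources $i,k$. Let $j$ be the first sink that ends at a point $a_i+e$ with $e\ge0$, and let $L_i$ be the set of sinks before $j$. If $e\ge\eta\,b(L_i)$, the fragment is robust. Otherwise $M=L_i\cup\{j\}$ satisfies
$$a_i\le b(M)=a_i+e\le(1+\eta)a_i .$$
So $(i,M)$ is a block, and $\pi_i(M)$ is at least the profit of source $i$ in the fragment. Lemma 3.2 turns source $k$ into a fragment of its own without loss of profit, and this fragment is robust once its trailing sinks are deleted. This completes the first step.

Our second step is to distribute these objects over patterns. For $k=-1,0,\dots,t$, combine the first fragment of $R_k$ with the second fragment of $R_{k+2}$, ignoring any that do not exist. This places all fragments in $t+2$ patterns of type 2. The blocks from windows of odd index share no sources or sinks, and the same holds for even index. Splitting both classes into groups of at most $K$ places all blocks in at most $t/K+2$ patterns of type 3.

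Together with the $\omega-t$ flat windows, we have at most
$$\omega+4+t/K\le(1+1/K)(\omega+4)$$
patterns. Their total profit is at least $g(x)$. □

It remains to compete with the best pattern in polynomial time. The next lemma combines two classical knapsack techniques: enumeration of a few important items (Sahni [9]), and dynamic programming on rounded numbers (Ibarra & Kim [7]).

**Lemma 3.4** *Given sources $i_1,\dots,i_k$ with $k\le K$ and a set $U$ of sinks, one can compute in polynomial time (for fixed $K$) a family of $k$-tuples of pairwise disjoint subsets of $U$ with the following property. For all pairwise disjoint $L_1,\dots,L_k\subseteq U$, some member $(L'_1,\dots,L'_k)$ satisfies*
$$(1-\eta^2)\,b(L_\ell)\le b(L'_\ell)\le b(L_\ell)\qquad\text{for }\ell=1,\dots,k, \tag{2}$$
$$\sum_\ell\pi_{i_\ell}(L'_\ell)\ge(1-\eta)\sum_\ell\pi_{i_\ell}(L_\ell). \tag{3}$$

*Proof.* Let $N=2K^4$. If $|L_\ell|<2N$, put $H_\ell=L_\ell$ and $S_\ell=\emptyset$, and call $\ell$ *complete*. Otherwise sort $L_\ell$ by non-increasing demand. Among the sinks in positions $N+1,\dots,2N$, choose one that contributes least to $\pi_{i_\ell}(L_\ell)$, and let $\beta_\ell$ be its demand. Let $H_\ell$ and $S_\ell$ be the sets of sinks before and after it. The chosen sink contributes at most $\pi_{i_\ell}(L_\ell)/N$, and $\beta_\ell\le b(L_\ell)/N$.

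The algorithm enumerates all possibilities for the set of complete indices, the pairwise disjoint sets $H_\ell\subseteq U$ of size below $2N$, and the demands $\beta_\ell$. There are polynomially many. For each, it considers tuples of pairwise disjoint sets $S'_\ell\subseteq U\setminus(H_1\cup\dots\cup H_k)$ in which $S'_\ell$ is empty if $\ell$ is complete, and otherwise contains only sinks of demand at most $\beta_\ell$. The *signature* of such a tuple consists of the integers
$$\sum_{j\in S'_\ell}\lfloor nb_j/\beta_\ell\rfloor\in\{0,\dots,n^2\}$$
for the non-complete indices $\ell$. A dynamic program, which assigns the sinks one at a time to one of the sets or to none, finds for every attainable signature a tuple that maximizes $\sum_\ell\pi_{i_\ell}(S'_\ell)$. The sets $L'_\ell=H_\ell\cup S'_\ell$ form a member of our family.

Consider the correct choice in the enumeration, and the signature of $(S_1,\dots,S_k)$. Then (3) follows from $1/N\le\eta$. For complete $\ell$ we have $L'_\ell=L_\ell$. For the other indices, rounding loses less than $\beta_\ell/n$ per sink, so $|b(S'_\ell)-b(S_\ell)|\le\beta_\ell$. Since $b(L_\ell)=b(H_\ell)+\beta_\ell+b(S_\ell)$, we get
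$$b(L_\ell)-2\beta_\ell\le b(L'_\ell)\le b(L_\ell).$$
This gives (2), as $2/N=\eta^2$. □

**Lemma 3.5** *For fixed $K$, one can compute in polynomial time a corner plan whose gain is at least $(1-1/K)^2$ times the profit of any pattern.*

*Proof.* For each type of pattern we generate polynomially many corner plans, and we return the best of all. Patterns of type 1 are simply enumerated and extended by Observation 3.1.

*Type 2.* Enumerate the at most four sources and at most four border sinks, together with their roles in the two fragments. Apply Lemma 3.4 to these sources, with $U$ the set of all sinks except the border sinks. Use each member of the family in place of the inner sets, and extend the resulting disjoint fragments by Observation 3.1.

Consider a pattern of type 2, and a member that satisfies (2) and (3) for its inner sets. In a fragment with one source, $L'_i$ still lies inside $i$. The sink $j'$ starts no later than before, so its overlap with $i$ does not decrease.

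In a fragment with two sources, the sink $j$ moves to the left by
$$d=b(L_i)-b(L'_i)\le\eta^2b(L_i)\le\eta e .$$
Hence it still ends at or beyond $a_i$, and its overlap with $i$ does not decrease. Its overlap with $k$ becomes
$$\min\{a_k,e-d\}\ge(1-\eta)\min\{a_k,e\}.$$
The set $L'_i$ lies inside $i$. The set $L'_k$ starts at or beyond $a_i$ and ends no later than $L_k$ did, so it lies inside $k$ (it is empty if $L_k$ is). The sink $j'$ starts at or beyond $a_i$ and no later than before, so its overlap with $k$ does not decrease.

Thus the border sinks keep at least a fraction $1-\eta$ of their profit. By (3), so do the inner sets in total.

*Type 3.* Enumerate all tuples of at most $K$ distinct sources, and apply Lemma 3.4 with $U$ the set of all sinks. In a member of the family, denote the set that belongs to source $i$ by $M'_i$. Call $i$ *long* if $b(M'_i)\ge a_i$, and *short* otherwise.

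Build one fragment from the long sources and one from the short sources. In both, list the sources by non-decreasing supply, and concatenate their sets in the same order. Sort each set $M'_i$ by non-increasing $p_{i,j}$ if $i$ is long, and by non-decreasing $p_{i,j}$ if $i$ is short. Extend the two fragments by Observation 3.1.

Consider a pattern of type 3, and a member that satisfies (2) and (3) for the sets of its blocks. Then $|b(M'_i)-a_i|\le\eta a_i$ for all its sources.

In the long fragment, the differences $b(M'_i)-a_i$ are non-negative. Hence $M'_i$ can stick out of the interval of $i$ only on the right. Since the earlier sources have supply at most $a_i$, it sticks out by at most $K\eta a_i\le b(M'_i)/K$. In the short fragment, $M'_i$ can stick out only on the left, and by at most
$$(K-1)\eta a_i\le\frac{(K-1)\eta}{1-\eta}\,b(M'_i)=\frac{b(M'_i)}{K+1}.$$
In both cases the part that sticks out carries the smallest unit profits. So source $i$ collects at least $(1-1/K)\pi_i(M'_i)$. By (3), the gain is at least $(1-1/K)(1-\eta)$ times the profit of the pattern. □

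Apply Lemma 3.3 to a best corner plan, and then Lemma 3.5. Choosing $K$ with $(1+1/K)/(1-1/K)^2\le1+\varepsilon$ gives the counterpart of Theorem 2.3.

**Theorem 3.6** *For every fixed $\varepsilon>0$, BEST PERMUTATION has a $(1+\varepsilon)(\lceil m/3\rceil+4)$-approximation algorithm whose running time is polynomial in the input size, with $m$ part of the input. In particular, for every fixed $m$ the factor $m/3+5$ is attainable in polynomial time.* □

## 4 The boundary between three and four sources

The *support graph* of a plan $x$ joins source $i$ to sink $j$ whenever $x_{i,j}>0$. A plan is a vertex of the transportation polytope exactly if this graph is a forest. Such vertices are integral, and every corner plan is a vertex.

We use two facts from [8, Section 2]. First, a tree is a caterpillar exactly if it does not contain the tree $T_7$, obtained by subdividing each edge of $K_{1,3}$ once. Second, a basic feasible solution whose tree is a caterpillar is a corner plan. We apply the second fact to each component of a support graph and concatenate the orderings. This shows that every vertex whose support graph contains no $T_7$ is a corner plan.

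For $m=2$ there is no room for a $T_7$, and so $w_{\min}=z_{\min}$. For $m=3$, call sink $j$ a *hub* of $x$ if $0<x_{i,j}<a_i$ for $i=1,2,3$. The center of a $T_7$ cannot be a source, as this would require four sources. Hence it is a hub. On the other hand, a corner plan has no hub, since a sink that overlaps all three sources contains the middle one. This proves the following.

**Observation 4.1** *For $m=3$, a vertex is a corner plan if and only if it has no hub.*

**Lemma 4.2** *For $m=3$, a cheapest corner plan can be found by solving at most seven linear programs.*

*Proof.* Scale the costs to integers, multiply them by $(T+1)^{3n}$, and add the numbers $(T+1)^0,\dots,(T+1)^{3n-1}$ to the $3n$ entries. This preserves strict inequalities between the costs of vertices, and it makes these costs pairwise distinct. We work with the modified costs.

Compute the optimal vertex. If it has no hub, we are done. Otherwise let $j$ be a hub of it. The vertices for which $j$ is not a hub are the vertices of the six faces given by $x_{i,j}=0$ or $x_{i,j}=a_i$, for $i=1,2,3$. They include all corner plans. Optimize over these faces, and let $y$ be the cheapest vertex found. It suffices to show that $y$ has no hub.

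Since $y$ is not optimal, it has a cheaper adjacent vertex $x$. By the choice of $y$, sink $j$ is a hub of $x$. The support graph of $x$ is acyclic and joins $j$ to all three sources, so every other sink has degree 1. In particular, this graph is a spanning tree and $x$ is non-degenerate.

Therefore $y$ arises from $x$ by one pivot, and its support graph has only one edge that is not in that of $x$. Every sink other than $j$ thus has degree at most 2 in $y$, and is not a hub. Sink $j$ is not a hub of $y$ either. □

**Lemma 4.3** *GOOD PERMUTATION is NP-hard for $m=4$ and costs in $\{0,1\}$.*

*Proof.* We again reduce from PARTITION. There are two sources $s_1,s_2$ of supply 2, a source $s_3$ of supply $Q+2$, and a source $s_4$ of supply $Q$. There are two sinks $t_1,t_2$ of demand 1, two sinks $t'_1,t'_2$ of demand 2, and item sinks of demands $q_1,\dots,q_r$. For $k=1,2$, the cost is 0 from $s_k$ to $t_k$ and to $t'_k$, and from $s_3$ to $t'_k$. The cost is also 0 from $s_3$ and $s_4$ to every item sink. All other costs are 1.

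A plan of cost 0 must ship one unit from $s_k$ to $t_k$, one from $s_k$ to $t'_k$, and one from $s_3$ to $t'_k$, for $k=1,2$. Then $s_3$ and $s_4$ each ship $Q$ units to the item sinks. Such plans exist, so $z_{\min}=0$.

Suppose that a corner plan has cost 0. Both $t'_1$ and $t'_2$ overlap $s_3$ without lying inside it, so their interiors contain the two endpoints of $s_3$. Every item sink therefore lies inside or outside $s_3$, and those inside have total demand $Q$.

Conversely, suppose that the item sinks split into sets $J_1,J_2$ of total demand $Q$ each. Then the orderings $s_1,s_3,s_2,s_4$ and $t_1,t'_1,J_1,t'_2,t_2,J_2$ give a corner plan of cost 0. □

GOOD PERMUTATION is in NP, since $z_{\min}$ can be computed in polynomial time. Theorem 2.3 covers $m\ge5$, and so the classification is complete.

**Theorem 4.4** *For $m\le3$, BEST PERMUTATION and GOOD PERMUTATION are solvable in polynomial time. For every fixed $m\ge4$, GOOD PERMUTATION is NP-complete, even with costs in $\{0,1\}$.* □

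## 5 The connection to sum matrices

Let $D=w_{\max}-w_{\min}$. We compare $D$ with $z_{\max}-z_{\min}$ by carrying the translation argument of Lemma 3.2 over to a circle. A *circular plan* is obtained by laying out the sources and the sinks around a circle of length $T$, in any orders and with any offset, and shipping the overlaps.

**Observation 5.1** *The cost of every circular plan lies between $w_{\min}$ and $w_{\max}$.*

*Proof.* Rotate the sinks. The cost is continuous, and it is affine between consecutive positions in which a source and a sink have a common endpoint. Its minimum and its maximum are therefore attained in such positions. Cutting the circle at the common endpoint shows that these are corner plans. □

**Lemma 5.2** *Let source $k$ have the largest supply, and suppose that row $k$ of $C$ is zero. Then for every $i\ne k$, the values of $\sum_jc_{i,j}x_{i,j}$ for any two plans differ by at most $2D$.*

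*Proof.* Lay out the sinks on $[0,T]$ by non-increasing $c_{i,j}$, and close this interval to a circle. Let $f(y)$ be the cost of row $i$ when source $i$ occupies the arc $[y,y+a_i]$. In every plan, the cost of row $i$ lies between $f(T-a_i)$ and $f(0)$.

Consider a circular plan in which source $i$ starts at $y$ and is followed by source $k$. Exchanging these two sources changes the total cost by $f(y+a_k)-f(y)$. By Observation 5.1, we have $|f(y+a_k)-f(y)|\le D$ for all $y$.

Let $d=\max\{a_k,T-a_k\}$. Since $d\equiv\pm a_k\pmod T$, we obtain
$$f(0)-f(d)\le D,\qquad f(T-a_i-d)-f(T-a_i)\le D. \tag{4}$$
From $a_i\le a_k$ and $a_i+a_k\le T$ we get $T/2\le d\le T-a_i$. So the arc $[d,d+a_i]$ lies in $[T/2,T]$, and the arc $[T-a_i-d,T-d]$ lies in $[0,T/2]$. By our ordering of the sinks, $f(d)\le f(T-a_i-d)$. Adding the inequalities in (4) now gives $f(0)-f(T-a_i)\le2D$. □

Subtracting row $k$ from every row of $C$ changes the costs of all plans by the same amount. Hence we may always apply Lemma 5.2 and sum over the other $m-1$ rows. Example 1.1 gives a bound in the other direction.

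**Theorem 5.3** *Every instance satisfies*
$$w_{\max}-w_{\min}\ \ge\ \frac{z_{\max}-z_{\min}}{2(m-1)} .$$
*For every $m\ge2$ there is an instance with $0<z_{\max}-z_{\min}$ and $w_{\max}-w_{\min}\le\frac2m(z_{\max}-z_{\min})$.* □

The characterization in [8] is a special case. If $C$ is not a sum matrix, then $c_{i,j}+c_{k,\ell}\ne c_{i,\ell}+c_{k,j}$ for some rows $i,k$ and columns $j,\ell$. Perturbing the strictly positive plan $(a_ib_j/T)$ on these four entries shows that $z_{\min}<z_{\max}$. By Theorem 5.3, some corner plan is then not optimal. If $C$ is a sum matrix, all plans have the same cost.

## 6 Conclusions

We have shown that, unless P=NP, the approximation threshold for the gain of the permuted Northwest corner rule with $m$ sources is $m/3+O(1)$, and that the exact problem becomes hard at four sources. Sources and sinks play symmetric roles, so $m$ may be replaced by $\min\{m,n\}$ in the guarantees of Theorems 3.6 and 5.3.

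Two questions remain open. First, our bounds on the threshold differ by an additive constant. Is the threshold exactly $m/3$ whenever $m$ is a multiple of 3? Second, our reductions use large supplies and demands, whereas the reduction in [8] uses small numbers and many sources. It would be interesting to determine the approximability of BEST PERMUTATION when $m$ is part of the input and all numbers are encoded in unary.

## References

[1] R.E. Burkard, B. Klinz, and R. Rudolf (1996). Perspectives of Monge properties in optimization. *Discrete Applied Mathematics 70*, 95–161.

[2] Y. Chen, S. Li, and Z. Liang (2025). Complexity and approximation algorithms for fixed charge transportation problems. arXiv:2504.18037.

[3] A. Ćustić and B. Klinz (2014). The constant objective value property for combinatorial optimization problems. arXiv:1405.6096.

[4] M. Cuturi (2012). Positivity and transportation. arXiv:1209.2655.

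[5] M.R. Garey and D.S. Johnson (1979). *Computers and Intractability: A Guide to the Theory of NP-Completeness.* Freeman, San Francisco.

[6] A.J. Hoffman (1963). On simple linear programming problems. In: *Convexity, Proceedings of Symposia in Pure Mathematics 7*, AMS, Providence, 317–327.

[7] O.H. Ibarra and C.E. Kim (1975). Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM 22*, 463–468.

[8] B. Klinz and G.J. Woeginger (2011). The Northwest corner rule revisited. *Discrete Applied Mathematics 159*, 1284–1289.

[9] S. Sahni (1975). Approximate algorithms for the 0/1 knapsack problem. *Journal of the ACM 22*, 115–124.

[10] E. Zemel (1981). Measuring the quality of approximate solutions to zero-one programming problems. *Mathematics of Operations Research 6*, 319–332.
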